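# Characterization of the degrees of ill-posedness in continuous linear semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear semi-infinite programming (LSIP) problem has one of three types: inconsistent, consistent but unsolvable, or solvable. We define its degree of ill-posedness as the least number of iterated limits needed to obtain the type, near the problem, from continuous functions of the data. For continuous coefficients on a compact index set, a setting which includes bounded coefficients on an arbitrary index set, we prove that the degree is 0, 1, 2 or 3. Each value is characterized by a geometric condition on the nominal coefficients. Totally ill-posed problems occur in all three positive degrees, and the problems of degree 3 are exactly the limits of consistent problems with a duality gap.

In the same setting we determine the open sets on which any method can recover, from inexact data, the type of a problem, or the optimal value or an optimal solution of a solvable problem. A single Tikhonov scheme succeeds on every such set. For unbounded coefficients the degree is still at most 3, but, with three variables and countably many constraints, no Borel condition on the coefficients describes the problems of degree at most 1.

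**Key words.** Linear semi-infinite programming, total ill-posedness, regularization, duality gap, Baire classes.

**Mathematics Subject Classification (2020):** 90C34, 90C31, 65J20, 26A21

## 1 Introduction

Let $T$ be a non-empty compact Hausdorff space. We study the problems

$$\begin{array}{rl}\pi: & \operatorname{Inf}\ \langle c,x\rangle\\ & \text{s.t. } \langle a_t,x\rangle\le b_t,\ t\in T,\end{array}\tag{1}$$

where $c,x\in\mathbb R^n$ and the mapping $t\mapsto p_t:=(a_t,b_t)\in\mathbb R^{n+1}$ is continuous. We write $\pi=(c,\sigma)$, with $\sigma$ standing for the *constraint system*. These problems form the *parameter space* $\Pi$, whose distance is

$$\delta(\pi',\pi):=\max\Big\{\|c'-c\|,\ \sup_{t\in T}\|p'_t-p_t\|\Big\},\tag{2}$$

all the norms being Euclidean. Bounded coefficients on an arbitrary index set are included: their continuous extension to the Stone–Čech compactification changes neither the feasible sets nor the distance (2).

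The subsets of *consistent*, *inconsistent* and *solvable* problems are $\Pi_c$, $\Pi_i$ and $\Pi_s$. The *type* $\tau(\pi)$ is $0$ on $\Pi_i$, $1$ on $\Pi_c\setminus\Pi_s$, and $2$ on $\Pi_s$.

The problems near which the type is not constant were described by Cánovas, López, Parra and Toledo [4], [5]. In [6] the *totally ill-posed* problems, those in $(\operatorname{bd}\Pi_c)\cap(\operatorname{bd}\Pi_s)$, are singled out as the most unstable ones. Hantoute and López [10] characterized them through their coefficients, without any boundedness assumption. The stability of the primal-dual states of continuous problems is analyzed in [9].

These results tell us when small errors can change the answer. They do not tell us whether the answer can still be found as the errors tend to zero. In ordinary linear programming, Tikhonov [14] showed that an optimal solution can be found in this way even for ill-posed problems (see also [15]). For semi-infinite problems there are stable methods which converge under additional assumptions [11]. In the general theory, Vinokurov [16] related the existence of a regularizing method to the first Baire class (see also [1]). Counting iterated limits is the idea behind the solvability complexity index [3], and barriers to computing solutions of finite programs with a prescribed accuracy from inexact input are established in [2].

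We apply this way of counting locally. A real function is of *class* $0$ if it is continuous, and of *class* $k+1$ if it is the pointwise limit of a sequence of functions of class $k$. The *degree of ill-posedness* of $\pi$ is

$$\deg\pi:=\inf\{k:\ \tau\text{ is of class }k\text{ on some neighborhood of }\pi\}.$$

Our main objective is to compute $\deg\pi$ from $c$ and the vectors $p_t$, as [10] does for total ill-posedness. It turns out that $\deg\pi\le3$, and that the positive degrees have a precise meaning for computation with inexact data:

- Near a problem of degree 1, the type can be recovered.
- Near a problem of degree 2, no method recovers the type, but the optimal value of the solvable problems can be recovered.
- Near a problem of degree 3, even this is impossible.

The paper is organized as follows. Section 2 fixes the notation and collects the known facts that we need. In Section 3, Propositions 2 and 3 lead to the characterization of the degree in Theorem 1. Section 4 gives necessary and sufficient conditions for regularization on open subsets of $\Pi$ (Theorem 2). Section 5 shows that the characterization has no Borel counterpart for unbounded coefficients (Theorem 3).

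## 2 Preliminaries

For a set $X$ in a Euclidean space, $\operatorname{co}X$ and $\operatorname{cone}X$ are its convex hull and the convex cone that it generates (origin included). We write $\operatorname{int}X$, $\operatorname{rint}X$, $\operatorname{cl}X$ and $\operatorname{bd}X$ for its interior, relative interior, closure and boundary. The orthogonal space is $X^\perp$, and

$$X^\circ:=\{y:\langle y,x\rangle\le0\text{ for all }x\in X\}.$$

For a convex cone $N$ we put $\operatorname{lin}N:=N\cap(-N)$. This subspace is orthogonal to $N^\circ$.

We set $e:=(0_n,1)$ and, for $q\in\mathbb R^{n+1}$ and $x\in\mathbb R^n$,

$$\ell_q(x):=\langle q,(x,-1)\rangle,\qquad \hat x:=\frac{(x,-1)}{\|(x,-1)\|}.$$

Let $T'$ be the set of non-isolated points of $T$. With $\pi$ we associate the sets

$$\begin{array}{ll}P:=\{p_t:t\in T\}, & E:=\{p_t:t\in T'\},\\ A:=\operatorname{co}\{a_t:t\in T\}, & Y:=\operatorname{co}(A\cup\{c\}),\\ H:=\operatorname{co}P+\mathbb R_+e, & K:=\operatorname{cone}(P\cup\{e\}).\end{array}$$

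The first five are closed, and a perturbation of size $\varepsilon$ moves each of them by at most $\varepsilon$ in the Hausdorff distance. For bounded coefficients on an arbitrary index set, all these objects refer to the extended system. Then $P$ is the closure of the set of coefficient vectors, and $E$ consists of the points whose neighborhoods all contain $p_t$ for infinitely many $t$.

The feasible set of $\pi$ is $F$ and its optimal value is $v$. The value of its Haar dual problem is

$$v_D:=\sup\{\gamma\in\mathbb R:-(c,\gamma)\in K\}\le v.$$

Put $g(x):=\max\{0,\max_{t\in T}\ell_{p_t}(x)\}$. Since $\ell_e=-1$,

$$q\in K\ \Longrightarrow\ \ell_q\le\Lambda g\ \text{ on }\mathbb R^n,\text{ for some }\Lambda\ge0.\tag{3}$$

By separation, $0_n\in\operatorname{int}Y$ if and only if $\langle c,z\rangle>0$ for every $z\in A^\circ\setminus\{0_n\}$. A consistent problem with this property has bounded level sets, so it is solvable.

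Two classes of problems, both empty in ordinary linear programming, play a central role:

$$\begin{aligned}\Pi_w&:=\{\pi\in\Pi_i:-e\notin K\}\ \cup\ \{\pi\in\Pi_c\setminus\Pi_s:\langle c,z\rangle\ge0\text{ for all }z\in A^\circ\},\\ \Pi_g&:=\{\pi\in\Pi_c:v_D<v\}.\end{aligned}$$

A problem in $\Pi_w$ has no optimal solution, although it has neither an inconsistent finite subsystem nor an improving ray. A problem in $\Pi_g$ is consistent and has a *duality gap*.

Let $\mathbb N:=\{1,2,\dots\}$ and let $\Omega:=\{0,1\}^{\mathbb N}$ be the Cantor space. When convenient we identify it with the space of matrices $\{0,1\}^{\mathbb N\times\mathbb N}$. The set of sequences with finitely many ones is $\Omega_0$; both $\Omega_0$ and its complement are dense. We put $N_j(\omega):=\omega_1+\dots+\omega_j$.

As usual, $\Sigma^0_2$, $\Sigma^0_3$ and $\Sigma^0_4$ are the families of $F_\sigma$, $G_{\delta\sigma}$ and $F_{\sigma\delta\sigma}$ sets. Finite Boolean combinations of $\Sigma^0_k$ sets belong to $\Sigma^0_{k+1}$.

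The next proposition lists the known results on which we rely.

**Proposition 1** *The following statements hold:*

(i) [8, Theorem 4.4] $\pi\in\Pi_c$ *if and only if* $-e\notin\operatorname{cl}K$. *All the finite subsystems of $\sigma$ are consistent if and only if* $-e\notin K$.

(ii) [8, Theorem 3.1] *If $\pi\in\Pi_c$, then $\ell_q\le0$ on $F$ if and only if* $q\in\operatorname{cl}K$.

(iii) [13, §31] *A function with finitely many real values on a metric space is of class $k\in\{1,2,3\}$ if and only if its fibers belong to* $\Sigma^0_{k+1}$.

(iv) [12, Theorem 24.14] *A function of class 1 on a non-empty compact metric space has a point of continuity.*

(v) [12, Section 23.A] *The set of matrices in $\Omega$ with finitely many ones in every row does not belong to* $\Sigma^0_3$.

We also need to know why a compactly generated cone may fail to be closed.

**Lemma 1** *Let $S$ be a compact Hausdorff space, $q:S\to\mathbb R^d$ a continuous mapping, $N:=\operatorname{cone}q(S)$ and $L:=\operatorname{lin}N$. If $N$ is not closed, then $0_d\in\operatorname{co}(q(S)\cap L)$, and $q(t)\in L$ for some non-isolated $t\in S$.*

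**Proof.** If a combination of points of $q(S)$ with positive coefficients lies in $L$, then the opposite of each of these points lies in $N$. Hence all of them lie in $L$.

A compact set whose convex hull misses the origin generates a closed cone. So $0_d\in\operatorname{co}q(S)$, and the first assertion follows from the previous observation.

Suppose that $q^{-1}(L)$ consists of isolated points. Then it is open, and $q(S)\setminus L$ is compact. By the same observation, the convex hull of the orthogonal projection of this set on $L^\perp$ misses the origin. The projection therefore generates a closed cone $N_1\subset L^\perp$, and $N=N_1+L$ is closed, a contradiction. ■

Lemma 1 applies to $K$ after adding to $T$ an isolated index for $e$.

## 3 Characterization of the degree of ill-posedness

We call a pair $(y,L)$ *admissible* for $\pi$ if $y$ is a unit vector in $K^\circ$, $L$ is a linear subspace of $\{y\}^\perp$, and

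$$L\cap E\ne\emptyset .$$

Observe that either $y=\hat x$ with $x\in F$, or $y=(z,0)$ with $z\in A^\circ$. We say that $\pi$ *satisfies* one of the following conditions if some admissible pair does:

(a) $y=(z,0)$, $\ \dim L\le n-1$, and $0_{n+1}\in\operatorname{co}(P\cap L)$;

(b) $y=(z,0)$, $\ \langle c,z\rangle=0$, $\ \dim L\le n-1$, and $0_n\in\operatorname{co}(\{a_t:p_t\in L\}\cup\{c\})$;

(c) $y=(z,0)$, $\ \langle c,z\rangle=0$, $\ \dim L\le n-2$, and $0_{n+1}\in\operatorname{co}(P\cap L)$;

(d) $\dim L\le n-2$, and $0_{n+1}\in\operatorname{co}(P\cap L)$.

Condition (c) implies both (a) and (d). Condition (d) will be needed in Section 4.

The relation $0_{n+1}\in\operatorname{co}(P\cap L)$ forces some constraints to hold as equations, and the bound on $\dim L$ limits the number of independent equations. The requirement $L\cap E\neq\emptyset$ provides infinitely many indices with coefficients close to $L$.

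**Lemma 2** *Each of the conditions* (a)–(d) *defines a closed subset of $\Pi$.*

**Proof.** Let $\pi^r\to\pi$, and let $(y^r,L^r)$ satisfy the condition for $\pi^r$. Passing to a subsequence, $y^r\to y$ and the subspaces $L^r$ have a constant dimension and converge to some $L$. Then $y\in K^\circ$ and $L\subset\{y\}^\perp$. Any cluster point of a sequence of points of $L^r\cap E^r$ lies in $L\cap E$.

By Carathéodory's theorem, the convex combinations in the condition need at most $n+2$ terms. Along a further subsequence their weights converge, and their points of $P^r\cap L^r$ converge to points of $P\cap L$. The remaining requirements pass to the limit. ■

We first show that the pathologies of LSIP force these conditions.

**Proposition 2** *For $\pi\in\Pi$ the following statements hold:*

(i) *If $\pi\in\Pi_w\cap\Pi_i$, then $\pi$ satisfies* (a).

(ii) *If $\pi\in\Pi_w\cap\Pi_c$, then $\pi$ satisfies* (b).

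(iii) *Let $v$ be finite and $-(c,v)\notin K$. If two different feasible points have the same objective value, then $\pi$ satisfies* (d). *If $0_n\notin\operatorname{int}Y$, then $\pi$ satisfies* (c).

(iv) *If $\pi\in\Pi_g$, then $\pi$ satisfies* (c).

**Proof.** (i) All the finite subsystems are consistent. If $A^\circ=\{0_n\}$, the compactness of the unit sphere gives a finite subsystem with a bounded solution set. The finite intersection property then yields $F\ne\emptyset$, which is false. So $A^\circ$ contains a unit vector $z$.

Since $-e\in(\operatorname{cl}K)\setminus K$, the cone $K$ is not closed and $e\notin L:=\operatorname{lin}K$. Thus $L$ is a proper subspace of $\{(z,0)\}^\perp$, and Lemma 1 gives (a).

(ii) Assume first that $v$ is finite, and add the constraint $\langle c,x\rangle\le v$ with a new isolated index. The enlarged system is inconsistent. Its function $g$ tends to zero along a minimizing sequence of $\pi$, so by (3) its cone $K$ does not contain $-e$. By (i), it satisfies (a) with some pair $((z,0),L)$. Here $z\in A^\circ$ and $\langle c,z\rangle\le0$, whence $\langle c,z\rangle=0$. Dropping the last coordinate in

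$$0_{n+1}\in\operatorname{co}\big((P\cup\{(c,v)\})\cap L\big),$$

we obtain (b).

Assume now that $v=-\infty$, and put $M:=\operatorname{cone}A$ and $L_0:=\operatorname{lin}M$. We have $-c\in A^{\circ\circ}=\operatorname{cl}M$, whereas $-c\in M$ would give $v>-\infty$. Hence $M$ is not closed and $c\notin L_0$.

The closed convex set $\{x\in F:\langle c,x\rangle\le0\}$ is unbounded, so it has a unit recession direction $z$. As before, $z\in A^\circ$ and $\langle c,z\rangle=0$. Therefore $L_0$ is a proper subspace of $\{z\}^\perp$. By Lemma 1 applied to $M$, (b) holds with $L:=L_0\times\mathbb R$.

(iii) By Proposition 1(ii), $K$ is not closed. Since $\pi$ is consistent, $e\notin L:=\operatorname{lin}K$. Lemma 1 shows that $L$ meets $E$ and that $0_{n+1}\in\operatorname{co}(P\cap L)$.

Let $x^1\ne x^2$ be feasible points with the same objective value $\gamma$. Both $L$ and $(c,\gamma)$ lie in the $(n-1)$-dimensional space $\{(x^1,-1),(x^2,-1)\}^\perp$. If $L$ were this whole space, we would have $-(c,\gamma)\in K$ and hence $\gamma=v$, against the assumption. So $\dim L\le n-2$, and (d) holds with any unit vector $y\in K^\circ$.

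If $0_n\notin\operatorname{int}Y$, there is a unit vector $z\in A^\circ$ with $\langle c,z\rangle\le0$. Equality holds because $v$ is finite. Taking $x^1\in F$, $x^2:=x^1+z$ and $y:=(z,0)$, we obtain (c).

(iv) Here $v$ is finite and $-(c,v)\notin K$. Take $\gamma\in\,]v_D,v[$ and add the constraint $\langle c,x\rangle\le\gamma$, which makes the system inconsistent. Suppose that $-e\in K+\lambda(c,\gamma)$ with $\lambda\ge0$. The consistency of $\pi$ forces $\lambda>0$, and then $-(c,\gamma)\in K$, contradicting $\gamma>v_D$.

So (i) applies to the enlarged system, and provides $z\in A^\circ\setminus\{0_n\}$ with $\langle c,z\rangle\le0$. Thus $0_n\notin\operatorname{int}Y$, and we conclude by (iii). ■

For the converse we shall create implicit equations by a small perturbation. On the manifold that they define, any sequence of further inequalities can be imposed at an arbitrarily small cost. The next two lemmas carry out these steps.

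**Lemma 3** *Let $y\in\mathbb R^{n+1}$ be a unit vector, $L$ a proper subspace of $\{y\}^\perp$, and $w_0,\dots,w_k$ points of $L$ with $0_{n+1}\in\operatorname{co}\{w_0,\dots,w_k\}$. For every $\varepsilon>0$ there exist $q_i\in\{y\}^\perp$ and $\mu_i>0$ such that $\|q_i-w_i\|<\varepsilon$, $\sum_i\mu_iq_i=0_{n+1}$, and*

$$X_0:=\{x\in\mathbb R^n:\ell_{q_i}(x)=0\text{ for all }i\}$$

*is a non-empty affine manifold of dimension at least $n-\dim L$.*

**Proof.** Choose positive weights $\mu_i$, with sum one, close to those representing the origin. Then $w:=\sum_i\mu_iw_i\in L$ is small.

Next choose a linear automorphism $G$ of $\{y\}^\perp$, close to the identity, with $e\notin G(L)$. If $e\notin L$, the identity serves. Otherwise we let $G$ send to $e$ a nearby point of $\{y\}^\perp\setminus L$.

Put $q_i:=G(w_i-w)$. Then $\sum_i\mu_iq_i=0_{n+1}$. The equations defining $X_0$ are consistent because $e$ is not in the span of the $q_i$, and their rank is at most $\dim L$. ■

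**Lemma 4** *Let $y\in K^\circ$ be a unit vector, and let $t_0,\dots,t_k$ be different indices with $t_0\in T'$. Let $q_0,\dots,q_k\in\{y\}^\perp$ satisfy $\|q_i-p_{t_i}\|<\varepsilon$, and put*

$$X:=\{x\in\mathbb R^n:\ell_{q_i}(x)\le0,\ i=0,\dots,k\}.$$

*There exist an open neighborhood $V$ of $y$ and a set $X'$, with*

$$\{x\in X:\hat x\in V\}\subset X'\subset X,\tag{4}$$

*having the following property. Let $f_j^\omega$, $j\in\mathbb N$, be affine functions whose coefficients depend continuously on $\omega\in\Omega$. Then there are numbers $\eta_j\in\,]0,2^{-j}]$ and systems $\sigma_\omega$, continuous in $\omega$ and at distance at most $3\varepsilon$ from $\sigma$, with solution sets*

$$\{x\in X':\ \ell_{q_0}(x)+\eta_jf_j^\omega(x)\le0,\ j\in\mathbb N\}.\tag{5}$$

*Moreover, each constraint of $\sigma_\omega$ follows from $x\in X'$ and at most one of the inequalities in* (5).

**Proof.** Take disjoint open neighborhoods $U_i$ of the $t_i$ on which $\|q_i-p_t\|<\varepsilon$. Urysohn's lemma gives continuous functions $\chi_i,\psi_i:T\to[0,1]$ such that $\chi_i=1$ near $t_i$, $\psi_i=1$ wherever $\chi_i>0$, and $\psi_i=0$ outside $U_i$. Define

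$$p'_t:=p_t+\sum_i\psi_i(t)(q_i-p_t)-\varepsilon\Big(1-\sum_i\chi_i(t)\Big)y,$$

and let $X'$ be the solution set of the corresponding system. Then $\|p'_t-p_t\|\le2\varepsilon$. Also $p'_t=q_i$ near $t_i$, so $X'\subset X$.

If all the $\chi_i$ vanish at $t$, then $\langle p'_t,y\rangle\le-\varepsilon$. Since $p'$ is bounded, all these constraints hold at $x$ when $\hat x$ is close enough to $y$. If $\chi_i(t)>0$, then $p'_t=q_i-\theta y$ with $\theta\ge0$. This constraint holds at each $x\in X$ with $\langle y,\hat x\rangle\ge0$. We have proved (4).

Let $W$ be an open neighborhood of $t_0$ on which $p'_t=q_0$. As $t_0$ is not isolated, $W$ contains two disjoint non-empty open sets, one of which contains $t_0$. Call the other one $W_1$, and repeat the argument inside the first. We obtain pairwise disjoint non-empty open sets $W_j\subset W$. Let $\phi_j:T\to[0,1]$ be continuous, vanish outside $W_j$, and attain the value one.

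Write $f_j^\omega=\ell_{r_j^\omega}$, and choose $\eta_j\in\,]0,2^{-j}]$ with $\eta_j\max_\omega\|r_j^\omega\|\le2^{-j}\varepsilon$. The coefficients of $\sigma_\omega$ are

$$p_t^\omega:=p'_t+\sum_{j}\eta_j\phi_j(t)\,r_j^\omega .$$

The series converges uniformly in $(t,\omega)$, which gives the continuity and the bound $3\varepsilon$. Outside the sets $W_j$, and in particular at $t_0$, we have $p_t^\omega=p'_t$. On $W_j$, the vector $p_t^\omega$ lies on the segment from $q_0$ to $q_0+\eta_jr_j^\omega$, and it reaches the second endpoint. The remaining assertions follow. ■

When $y=(z,0)$, the set $X$ is invariant under translations along $z$, and (4) gives

$$x\in X\ \Longrightarrow\ x+\lambda z\in X'\ \text{ for all large }\lambda .\tag{6}$$

We now construct the families which obstruct the passage to the limit. Their non-attained values and duality gaps are of the classical kind (see [7]). The point is that they can be placed in every neighborhood of the given problem.

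**Proposition 3** *Let $U$ be a neighborhood of $\pi\in\Pi$. In each of the following cases, $U$ contains a family $(\pi_\omega)_{\omega\in\Omega}$, continuous in $\omega$, with the stated properties.*

(i) *If $\pi$ satisfies* (a) *or* (b): *$\pi_\omega\in\Pi_w$ for $\omega\notin\Omega_0$, and no type occurs both on $\Omega_0$ and on $\Omega\setminus\Omega_0$. Under* (a), *$\pi_\omega$ is consistent exactly for $\omega\in\Omega_0$.*

(ii) *If $\pi$ satisfies* (c): *every $\pi_\omega$ is solvable, with $v=0$ for $\omega\in\Omega_0$, and with $v=1$ and $v_D\le0$ otherwise.*

(iii) *If $\pi$ satisfies* (c): *every $\pi_\omega$ is consistent, and it is solvable exactly when some row of the matrix $\omega$ has infinitely many ones.*

(iv) *If $\pi$ satisfies* (d): *every $\pi_\omega$ is solvable, and there is an affine function $s$ which equals $(-1)^{N+1}$ on the optimal set of $\pi_\omega$ whenever $\omega$ has exactly $N<\infty$ ones.*

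**Proof.** Fix a small $\varepsilon>0$ and an admissible pair $(y,L)$ for the condition in question. Choose different indices $t_0,\dots,t_k$, with $t_0\in T'$ and all $p_{t_i}\in L$, which include those used in the convex combination of that condition.

Under (a), (c) or (d), we apply Lemma 3 to $w_i:=p_{t_i}$, and then Lemma 4. Since all the $\mu_i$ are positive, $X=X_0$. Thus $\ell_{q_0}=0$ on $X$, and (5) becomes

$$\{x\in X':f_j^\omega(x)\le0,\ j\in\mathbb N\}.\tag{7}$$

(i) We take

$$f_j^\omega(x):=\omega_j\,(j-\langle z,x\rangle).$$

Under (a), we keep the objective $c$. By (6) and (7), $\sigma_\omega$ is consistent if and only if $\omega\in\Omega_0$. Its finite subsystems are always consistent, by the last assertion of Lemma 4. This settles case (a).

Under (b), write $0_n=\lambda c+\sum_i\lambda_ia_{t_i}$ as a convex combination. We can assume that $\lambda>0$. Indeed, if $\lambda=0$, then $\sum_i\lambda_ip_{t_i}=\beta e$ for some $\beta$. If $\beta=0$, (a) holds. If $\beta\ne0$, we apply to $L$ and to every $p_t$ the automorphism

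$$(a,b)\mapsto(a-\eta\beta b\,c,\ b),$$

with $\eta>0$ small. It preserves the scalar product with $(z,0)$, and the new coefficients satisfy $\eta\beta^2c+\sum_i\lambda_ia_{t_i}=0_n$. So a problem arbitrarily close to $\pi$ satisfies (b) with a positive weight on $c$.

Now put $w_i:=p_{t_i}$ for $i\le k$ and

$$w_{k+1}:=-\frac1\lambda\sum_{i}\lambda_ip_{t_i}\in L,$$

whose first $n$ coordinates form the vector $c$. Apply Lemma 3 to $w_0,\dots,w_{k+1}$, write $q_{k+1}=(c',\gamma)$, and apply Lemma 4 to $q_0,\dots,q_k$. Let $\pi_\omega:=(c',\sigma_\omega)$. We have $\langle c',z\rangle=0$ and

$$\mu_{k+1}\big(\langle c',x\rangle-\gamma\big)=-\sum_{i\le k}\mu_i\ell_{q_i}(x).$$

Hence $\langle c',x\rangle\ge\gamma$ on $X$, with equality exactly on $X_0$.

If $\omega\in\Omega_0$, a point of $X_0$ moved far enough along $z$ is feasible, so $\pi_\omega$ is solvable.

If $\omega\notin\Omega_0$, no point with $\ell_{q_0}(x)=0$ is feasible, although the finite subsystems are consistent. So $\pi_\omega\in\Pi_w\cap\Pi_i$ when $\ell_{q_0}$ vanishes on $X$. Otherwise, by convexity, there are points $x\in X$ with $\ell_{q_0}(x)<0$ and $\langle c',x\rangle$ arbitrarily close to $\gamma$. Each of them becomes feasible when moved far enough along $z$, by (6) and because $j\eta_j\to0$. The value of $\pi_\omega$ is then $\gamma$ and is not attained, so again $\pi_\omega\in\Pi_w$.

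(ii) The manifold $X$ has dimension at least two and is parallel to $z$. So it is also parallel to some $d\ne0_n$ orthogonal to $z$. Take as objective $c':=c+\eta d$, with $\eta$ small and $\langle c',d\rangle\ne0$, and put

$$u:=\langle c',x\rangle,\qquad s:=\langle z,x\rangle .$$

By (6), for each real $u$ and all sufficiently large $s$, some point of $X'$ has these coordinates. We impose in (7) the inequalities

$$u\ge0,\qquad u\ge1-2^{-N_j(\omega)}s,\quad j\in\mathbb N.$$

For $\omega\in\Omega_0$ they are satisfied by $u=0$ and large $s$. For $\omega\notin\Omega_0$ they imply $u\ge1$, and they are satisfied by $u=1$ and large $s$. In both cases each finite subsystem of $\sigma_\omega$ has a solution with $u=0$, whence $v_D\le0$.

(iii) Keep $c'$, $u$ and $s$ as in (ii). Let $N_{m,j}(\omega)$ be the number of ones among the first $j$ entries of row $m$, and impose

$$u\ge\frac1m-2^{-m-N_{m,j}(\omega)}s,\qquad m,j\in\mathbb N.\tag{8}$$

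Suppose that some row has infinitely many ones, and let $m_0$ be the first one. Letting $j\to\infty$ in (8) gives $u\ge1/m_0$. For $u=1/m_0$, the inequalities with $m\ge m_0$ hold when $s\ge0$. Those with $m<m_0$ amount to finitely many inequalities, which hold for large $s$. So $\pi_\omega$ is solvable.

Suppose that every row has finitely many ones. For a fixed $u>0$ and $s\ge0$, only the rows $m<1/u$ matter, and their inequalities hold for large $s$. On the other hand, each feasible point satisfies

$$u\ge\frac1m-2^{-m}|s|>0$$

for large $m$. So the value of $\pi_\omega$ is zero and is not attained.

(iv) Take as objective a vector $c'$ close to $c$ such that $\langle c',\cdot\rangle$ is not constant on $X$. The first set in (4) is open in $X$, and it is non-empty for both possible forms of $y$. Since $\dim X\ge2$, there are affine functions $u$ and $s$ such that $u=\kappa\langle c',\cdot\rangle+\kappa'$ with $\kappa>0$, and the image of $X'$ under $(u,s)$ contains $[-2,2]^2$. Put

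$$h_N(s):=4^{-N}\Big(\frac{(-1)^N}{2}\,s-1\Big),$$

and impose

$$-1\le s\le1,\qquad u\ge h_{N_j(\omega)}(s),\quad j\in\mathbb N.$$

On $[-1,1]$ we have $-\tfrac32\le h_N<h_{N+1}<0$ and $h_N\to0$. If $\omega\notin\Omega_0$, the minimum of $u$ is zero and is attained. If $\omega$ has exactly $N$ ones, the last group of inequalities reduces to $u\ge h_N(s)$. The minimum is then attained, and only at points with $s=(-1)^{N+1}$. ■

We can now state the main result.

**Theorem 1** *Let $T$ be compact Hausdorff and let $\pi\in\Pi$ be a problem with continuous coefficients. Then $\deg\pi\le3$, and the following statements hold:*

(i) $\deg\pi\ge1$ *if and only if either $0_{n+1}\in\operatorname{bd}H$, or $0_{n+1}\notin H$ and $0_n\in\operatorname{bd}Y$.*

(ii) $\deg\pi\ge2\iff\pi$ *satisfies* (a) *or* (b) $\iff\pi\in\operatorname{cl}\Pi_w$.

(iii) $\deg\pi=3\iff\pi$ *satisfies* (c) $\iff\pi\in\operatorname{cl}\Pi_g$.

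**Remark** (before the proof). Statement (i) is the version for continuous problems of results in [4] and [5]. We include its short proof for completeness.

**Proof.** For $r\in\mathbb N$, let $v_r$ be the infimum of the objective over $\{x\in F:\|x\|\le r\}$. By compactness, the sets $\{v_r<+\infty\}$ and $\{v_r\le\gamma\}$ are closed in $\Pi$. In particular, $\Pi_c\in\Sigma^0_2$. Local minimizers are global, so

$$\Pi_s=\bigcup_{r}\Big(\{v_r<+\infty\}\setminus\{v_{r+1}<v_r\}\Big).$$

Moreover,

$$\{v_{r+1}<v_r\}=\bigcup_{\gamma\in\mathbb Q}\big(\{v_{r+1}\le\gamma\}\cap\{v_r>\gamma\}\big)\in\Sigma^0_2 .$$

Thus $\Pi_s\in\Sigma^0_3$, the fibers of $\tau$ belong to $\Sigma^0_4$, and $\deg\pi\le3$ by Proposition 1(iii).

(i) If $0_{n+1}\in\operatorname{int}H$, then $-e\in K$ and $\pi$ is inconsistent. If $0_{n+1}\notin H$, separation gives $y$ with $y_{n+1}\le0$ and $\max_t\langle p_t,y\rangle<0$. Decreasing $y_{n+1}$ slightly, we obtain a feasible point. A consistent problem is solvable if $0_n\in\operatorname{int}Y$, and has $v=-\infty$ if $0_n\notin Y$. These four conditions on $H$ and $Y$ are open, so $\deg\pi=0$ outside the two cases in the statement.

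Let $0_{n+1}\in\operatorname{bd}H$. Subtracting $\eta e$, with $\eta>0$, from every $p_t$ gives an inconsistent problem. Subtracting a small vector which is not in $H$ gives a consistent one.

Let $0_{n+1}\notin H$ and $0_n\in\operatorname{bd}Y$, and subtract a small vector $w$ from $c$ and from every $a_t$. The problem stays consistent. If $w\notin Y$, its value is $-\infty$. If $w\in\operatorname{rint}Y$, it is solvable, as we see by restricting $x$ to the linear span of $Y-w$. So $\deg\pi\ge1$ in both cases.

(iii) By Proposition 2(iv), Lemma 2 and Proposition 3(ii), the problems satisfying (c) form exactly the set $\operatorname{cl}\Pi_g$.

Let $\pi$ satisfy (c), and suppose that $\tau$ is of class 2 on a neighborhood $U$. Then $U\setminus\Pi_s$ is a $\Sigma^0_3$ subset of $U$. Its inverse image under the family in Proposition 3(iii) belongs to $\Sigma^0_3$, contradicting Proposition 1(v). Hence $\deg\pi=3$.

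Conversely, let $U$ be the open set of problems which do not satisfy (c). By Proposition 2(iii), a problem in $U$ is solvable if and only if

$$\text{there is }x\in F\text{ such that }\ 0_n\in\operatorname{int}Y\ \text{ or }\ -(c,\langle c,x\rangle)\in K.\tag{9}$$

The set of pairs $(\pi,q)$ with $q\in K$ belongs to $\Sigma^0_2$, since it is the union of the closed sets given by $q\in r\operatorname{co}(P\cup\{e,0_{n+1}\})$, $r\in\mathbb N$. Projection along the $\sigma$-compact space $\mathbb R^n$ preserves $\Sigma^0_2$. So (9) shows that $U\cap\Pi_s\in\Sigma^0_2$. The fibers of $\tau$ in $U$ then belong to $\Sigma^0_3$, and the degree is at most 2 on $U$.

(ii) By Proposition 2(i)–(ii), Lemma 2 and Proposition 3(i), the problems satisfying (a) or (b) form exactly the set $\operatorname{cl}\Pi_w$. Every neighborhood of such a problem contains a family for which $\omega\mapsto\tau(\pi_\omega)$ has no point of continuity. By Proposition 1(iv), its degree is at least 2.

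Conversely, let $U:=\Pi\setminus\operatorname{cl}\Pi_w$. In $U$, type 0 is characterized by $-e\in K$. Type 1 is characterized by the existence of $x\in F$ and $z\in A^\circ$ with $\langle c,z\rangle\le-1$. Type 2 is characterized by (9), because (c) implies (a). All three fibers belong to $\Sigma^0_2$, so the degree is at most 1 on $U$. ■

**Corollary 1** *If $T$ is finite, every problem has degree at most 1. For any compact $T$, a problem of degree 3 is a limit of problems of each of the three types, and so it is totally ill-posed.*

**Proof.** If $T$ is finite, $E$ is empty. The second assertion follows from Proposition 3(i) and (iii), since (c) implies (a). ■

The next two examples compare the degree with total ill-posedness.

**Example 1** Consider, in $\mathbb R^n$, the problem

$$\operatorname{Inf}\ x_1\quad\text{s.t. }\ tx_1\le0,\quad t\in[-2,-1]\cup[1,2].$$

It is solvable, and it becomes inconsistent when the right-hand side is decreased. So it is totally ill-posed for every $n$. Any subspace meeting $E$ contains the first coordinate axis $L$ of $\mathbb R^{n+1}$, and $0_{n+1}\in\operatorname{co}(P\cap L)$. Moreover $A^\circ=\{z:z_1=0\}$. Hence (a) and (b) hold exactly for $n\ge2$, and (c) holds exactly for $n\ge3$. We conclude that

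$$\deg\pi=\min\{n,3\}.$$

**Example 2** Let $n\ge3$, and let $\varphi,\varphi_1,\dots,\varphi_{n-1}$ be continuous on $[0,1]$. Consider the Chebyshev approximation problem

$$\operatorname{Inf}\ x_n\quad\text{s.t. }\ \pm\Big(\sum_{i<n}x_i\varphi_i(t)-\varphi(t)\Big)\le x_n,\quad t\in[0,1].$$

All the constraints can be satisfied strictly, so $0_{n+1}\notin H$. The problem is therefore not totally ill-posed, and (c) fails.

If the $\varphi_i$ are linearly independent, then $0_n\in\operatorname{int}Y$ and the degree is 0. If they are dependent, some unit vector $z$ is orthogonal to $c$ and to $A$. Then (b) holds, with $L$ spanned by the two coefficient vectors associated with any one point $t$. In this case the degree is 2.

## 4 Necessary and sufficient conditions for regularization

A *method* is an arbitrary mapping $R$ from $\Pi\times\,]0,1]$ into a Euclidean space. Its arguments are the observed problem and a bound for the error. Following Tikhonov, we say that $R$ *recovers* a mapping $h$ on $D\subset\Pi$ if

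$$\lim_{\varepsilon\to0}\ \sup\big\{\|R(\tilde\pi,\varepsilon)-h(\pi)\|:\ \delta(\tilde\pi,\pi)\le\varepsilon\big\}=0\quad\text{for every }\pi\in D.$$

No continuity or computability is required of $R$, and the convergence need not be uniform in $\pi$.

We use one scheme, which combines the standard devices of relaxing the constraints, bounding the variable and penalizing its norm (see [14], [15]). Given $(\tilde\pi,\varepsilon)$, put $\rho:=\varepsilon^{1/4}$ and consider

$$\begin{array}{l}\operatorname{Inf}\ \langle\tilde c,x\rangle+\rho\|x\|\\ \text{s.t. }\ \|x\|\le\rho^{-2},\quad\langle\tilde a_t,x\rangle\le\tilde b_t+2\rho^2,\ t\in T.\end{array}\tag{10}$$

If (10) is inconsistent, we set $\tilde\tau:=0$, $\tilde v:=0$ and $\tilde x:=0_n$. Otherwise $\tilde v$ is its value and $\tilde x$ is any minimizer, and we set $\tilde\tau:=1$ if $\tilde v<-1/\rho$ and $\tilde\tau:=2$ if not.

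**Proposition 4** *The following statements hold:*

(i) *$\tilde v$ recovers the optimal value on the solvable problems which do not satisfy* (c).

(ii) *$\tilde x$ recovers the optimal solution of least norm on the solvable problems which do not satisfy* (d).

(iii) *$\tilde\tau$ recovers the type on the problems which satisfy neither* (a) *nor* (b).

**Proof.** We argue along an arbitrary sequence of inputs with $\delta(\tilde\pi,\pi)\le\varepsilon\to0$. On the ball $\|x\|\le\rho^{-2}$, the error is at most $\rho^2$ in the objective and at most $2\rho^2$ in each constraint. So the feasible set of (10) contains the points of $F$ in this ball, and it is contained in $\{g\le4\rho^2\}$.

If $\pi$ is solvable, with optimal solution of least norm $\bar x$, we obtain for small $\rho$

$$g(\tilde x)\le4\rho^2,\qquad\langle c,\tilde x\rangle+\rho\|\tilde x\|\le v+\rho\|\bar x\|+2\rho^2.\tag{11}$$

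In particular, every cluster point of $\tilde x$ is optimal for $\pi$.

(i) By Proposition 2(iii), either $-(c,v)\in K$ or $0_n\in\operatorname{int}Y$. In the first case, (3) gives $\langle c,\tilde x\rangle\ge v-4\Lambda\rho^2$, and (11) yields

$$\|\tilde x\|\le\|\bar x\|+(2+4\Lambda)\rho.\tag{12}$$

In the second case $\tilde x$ is also bounded. Otherwise, by (11), a cluster point $z$ of $\tilde x/\|\tilde x\|$ would satisfy $z\in A^\circ$ and $\langle c,z\rangle\le0$. In both cases it follows that $\tilde v\to v$.

(ii) Since (c) fails too, $\tilde x$ is bounded. By Proposition 2(iii), either $\bar x$ is the only optimal solution, or $-(c,v)\in K$ and (12) holds. In both cases $\bar x$ is the only cluster point.

(iii) By Proposition 2, $\pi\notin\Pi_w$. If $\pi$ is inconsistent, then $-e\in K$, and (3) gives $\Lambda g\ge1$. So (10) is inconsistent for small $\rho$.

If $\pi$ is consistent and unsolvable, take $x\in F$ and a unit vector $z\in A^\circ$ with $\langle c,z\rangle<0$. For small $\rho$ the point $x+\frac12\rho^{-2}z$ is feasible for (10), so

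$$\tilde v\le\tfrac12\rho^{-2}\langle c,z\rangle+O(\rho^{-1})<-1/\rho .$$

If $\pi$ is solvable, then (10) is eventually consistent and $\tilde v\to v$ by (i). So eventually $\tilde\tau=2$. ■

The negative results rest on the following form of the category argument of [16].

**Lemma 5** *Let $\omega\mapsto\pi_\omega\in D$ be continuous on $\Omega$, and suppose that some method recovers $h$ on $D$. For every $\eta>0$, the oscillation of $\omega\mapsto h(\pi_\omega)$ is at most $2\eta$ on some non-empty open subset of $\Omega$.*

**Proof.** Let $R$ be the method. Let $B_j$ be the set of those $\omega$ for which

$$\{R(\tilde\pi,\varepsilon):\ \delta(\tilde\pi,\pi_\omega)<\varepsilon\le1/j\}$$

has diameter at most $\eta$. These sets cover $\Omega$, and they are closed because the inequality involving $\omega$ is strict. By Baire's theorem, some $B_j$ has an interior point $\omega^0$.

For $\omega$ close to $\omega^0$ we have $\omega\in B_j$ and $\delta(\pi_{\omega^0},\pi_\omega)<1/j$. Hence $\|R(\pi_\omega,\varepsilon)-R(\pi_{\omega^0},1/j)\|\le\eta$ for $\varepsilon\le1/j$. Letting $\varepsilon\to0$, we get $\|h(\pi_\omega)-R(\pi_{\omega^0},1/j)\|\le\eta$. ■

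**Theorem 2** *Let $T$ be compact Hausdorff and let $U$ be an open subset of the space $\Pi$ of continuous problems.*

(i) *Some method recovers the type on $U$ if and only if no problem in $U$ satisfies* (a) *or* (b). *Equivalently, $\deg\le1$ on $U$, or $U\cap\Pi_w=\emptyset$.*

(ii) *Some method recovers the optimal value on $U\cap\Pi_s$ if and only if no problem in $U$ satisfies* (c). *Equivalently, $\deg\le2$ on $U$, or $U\cap\Pi_g=\emptyset$.*

(iii) *Some method recovers, on $U\cap\Pi_s$, some single-valued selection of optimal solutions if and only if no problem in $U$ satisfies* (d).

*Whenever one of these tasks is possible, the scheme* (10) *performs it.*

**Proof.** The equivalent formulations follow from Theorem 1, because $U$ is open. The sufficiency and the last assertion follow from Proposition 4.

For the necessity we use the families in Proposition 3(i), (ii) and (iv), respectively. On every non-empty open subset of $\Omega$, the type is not constant along the first family, and the optimal value takes both values 0 and 1 along the second.

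For the third family, let $h$ be any selection of optimal solutions. The sequences with a finite even number of ones are dense, and so are those with a finite odd number. Hence $s(h(\pi_\omega))$ takes both values $\pm1$ on every non-empty open set.

In all three cases we contradict Lemma 5 with $\eta$ small. ■

For finite $T$ the four conditions always fail, so Theorem 2 contains the classical regularization of linear programs. For infinite $T$, the obstruction in (iii) can appear even when all the nearby feasible sets are bounded.

**Example 3** Take $n=3$ in Example 1, and add the constraints $\pm x_2\le1$ and $\pm x_3\le1$ with four isolated indices. Now $A^\circ=\{0_3\}$, so the degree is 1. The type, and the optimal value of the solvable problems, can be recovered in a neighborhood. However, (d) holds with $y=(0_3,-1)$ and the same line $L$. So there is no neighborhood in which a method converges to an optimal solution of every solvable problem.

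## 5 Unbounded coefficients

In this section $T$ is an arbitrary set and the coefficients are arbitrary, as in [10]. Then (2) is an extended distance, and we define the degree as before, using balls of finite radius.

Given $\pi$, divide the $t$-th constraint of each nearby problem by the fixed number $\max\{1,\|p_t\|\}$. This operation is continuous, preserves the type, and produces bounded coefficients. If $\bar\pi$ is the image of $\pi$, it follows that

$$\deg\pi\le\deg\bar\pi\le3,$$

and $\deg\bar\pi$ is given by Theorem 1.

Conditions (a)–(d) are closed conditions on the triple $(P,E,c)$. For countable $T$ and bounded data, they are therefore Borel conditions on the coefficients. No condition of this kind can give the exact degree for unbounded data.

**Theorem 3** *Let $n=3$, let $T$ be countably infinite, and allow arbitrary coefficients. The set of problems of degree at most 1 is not a Borel subset of $\mathbb R^3\times(\mathbb R^4)^T$ with its product topology.*

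**Proof.** A *tree* is a non-empty set of finite sequences in $\mathbb N$ which is closed under taking initial segments. The set of trees with an infinite branch is not Borel [12, Theorem 27.1]. We shall associate with each tree $\mathcal T$, in a Borel way, a problem whose degree is at most 1 exactly when $\mathcal T$ has no infinite branch.

First we construct the problem. Fix $\nu:\mathbb N\to\mathbb N$ taking each value infinitely often, and put

$$\mathcal T^*:=\{\alpha=(\alpha_1,\dots,\alpha_k):(\nu(\alpha_1),\dots,\nu(\alpha_k))\in\mathcal T\}.$$

Identify $\Omega$ with a subset of the unit circle in $\mathbb R^2$. Code $\alpha$ by the point

$$u_\alpha:=0^{\alpha_1}1\,0^{\alpha_2}1\cdots0^{\alpha_k}1\,000\cdots\in\Omega,$$

where $0^m$ is a block of $m$ zeros, and let $S:=\{u_\alpha:\alpha\in\mathcal T^*\}$. Fix an injective numbering $\kappa$ of all the finite sequences by positive integers, and define

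$$X:=\operatorname{cl}\operatorname{co}\{(u_\alpha,\lambda):\alpha\in\mathcal T^*,\ \lambda\ge\kappa(\alpha)\}\subset\mathbb R^3.$$

For $d_3<0$ the support function of $X$ is finite and equals

$$f(d)=\sup\{\langle d,(u_\alpha,\kappa(\alpha))\rangle:\alpha\in\mathcal T^*\}.$$

For $u\in\Omega$ consider

$$\begin{array}{rl}\pi_u: & \operatorname{Inf}\ 2x_3\\ & \text{s.t. } -\langle u,(x_1,x_2)\rangle\le-1,\\ & \qquad\langle d,x\rangle-2x_3\le f(d),\quad d\in\mathbb Q^3,\ d_3<0.\end{array}$$

The problem associated with $\mathcal T$ is $\pi:=\pi_{u_\emptyset}$. Its coefficients are Borel functions of $\mathcal T$.

Second, we show that perturbations of size less than one leave the solution set of the second group of constraints equal to $X$. On $X$ we have $x_3\ge1$ and $\|(x,-1)\|\le2x_3$, so the perturbed constraints hold there.

Let $x\notin X$, and separate $x$ strictly from $X$ by a vector $d$. Then $d_3\le0$. Decreasing $d_3$ slightly, and using the continuity of $f$ on $\{d_3<0\}$, we can take $d$ rational with $d_3<0$. The perturbed constraints indexed by large integer multiples of $d$ fail at $x$.

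Thus, on the open unit ball $U$ around $\pi$, the feasible set is $\{x\in X:\langle a,x\rangle\le b\}$, where $(a,b)$ is the first coefficient vector. The third coordinate of the objective stays positive, so every consistent problem in $U$ is solvable.

Third, suppose that $\mathcal T$ has no infinite branch. If $u\in\operatorname{cl}S$, every initial segment of $u$ ending in a one codes an element of $\mathcal T^*$. So $u$ has finitely many ones and belongs to $S$. Hence $S$ is compact.

It follows that $\inf_X\langle a,\cdot\rangle$ is attained if $a_3=0$. It is also attained if $a_3>0$, and it equals $-\infty$ if $a_3<0$. Therefore a problem in $U$ is consistent if and only if, for every $j\in\mathbb N$, some $x\in X$ satisfies $\langle a,x\rangle<b+1/j$. So $U\cap\Pi_c$ is a $G_\delta$ set. It is also an $F_\sigma$ set, because $X$ is $\sigma$-compact. Thus $\deg\pi\le1$.

Finally, suppose that $\mathcal T$ has an infinite branch $\beta$. We claim that $\pi_u$ is consistent exactly for $u\in S$. If $u=u_\alpha\in S$, the point $(u_\alpha,\kappa(\alpha))$ is feasible. Let $u\notin S$ and $r\in\mathbb N$. Only finitely many $\alpha\in\mathcal T^*$ have $\kappa(\alpha)<r$, and for them $\langle u,u_\alpha\rangle<1$. So, for a large $\Lambda>0$,

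$$x_3+\Lambda\big(1-\langle u,(x_1,x_2)\rangle\big)\ge r\quad\text{on }X.$$

A feasible point of $\pi_u$ would satisfy $x_3\ge r$ for every $r$, which proves the claim.

The set

$$S_0:=\{u_\alpha:\nu(\alpha_i)=\beta_i\text{ for every entry }\alpha_i\text{ of }\alpha\}\subset S$$

contains $u_\emptyset$. It has no isolated points, by the choice of $\nu$. As $S$ is countable, both $S$ and its complement meet the perfect set $Q:=\operatorname{cl}S_0$ in dense subsets. So $u\mapsto\tau(\pi_u)$, restricted to $Q$, has no point of continuity. Applying Proposition 1(iv) to the compact open neighborhoods of $u_\emptyset$ in $Q$, we conclude that $\deg\pi\ge2$. ■

## References

[1] A. Bakushinsky, A. Goncharsky, *Ill-Posed Problems: Theory and Applications*, Kluwer, Dordrecht, 1994.

[2] A. Bastounis, A.C. Hansen, V. Vlačić, The extended Smale's 9th problem, arXiv:2110.15734, 2021.

[3] J. Ben-Artzi, M.J. Colbrook, A.C. Hansen, O. Nevanlinna, M. Seidel, Computing spectra: On the solvability complexity index hierarchy and towers of algorithms, arXiv:1508.03280.

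[4] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems, *Mathematical Programming* **103** (2005) 95-126.

[5] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Ill-posedness with respect to the solvability in linear optimization, *Linear Algebra and its Applications* **416** (2006) 520-540.

[6] M.J. Cánovas, M.A. López, J. Parra, F.J. Toledo, Sufficient conditions for total ill-posedness in linear optimization, Report I-2004-20, Centro de Investigación Operativa, Universidad Miguel Hernández de Elche, 2004.

[7] R.J. Duffin, L.A. Karlovitz, An infinite linear program with a duality gap, *Management Science* **12** (1965) 122-134.

[8] M.A. Goberna, M.A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[9] M.A. Goberna, M.I. Todorov, Primal-dual stability in continuous linear optimization, *Mathematical Programming* **116** (2009) 129-146.

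[10] A. Hantoute, M.A. López, Characterization of total ill-posedness in linear semi-infinite optimization, *Journal of Computational and Applied Mathematics* **217** (2008) 350-364.

[11] A. Kaplan, R. Tichatschke, *Stable Methods for Ill-Posed Variational Problems*, Akademie Verlag, Berlin, 1994.

[12] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[13] K. Kuratowski, *Topology*, Vol. I, Academic Press, New York, 1966.

[14] A.N. Tikhonov, On ill-posed problems of optimal planning and stable methods for their solution (in Russian), *Doklady Akademii Nauk SSSR* **164** (1965) 507-510.

[15] F.P. Vasilyev, A.Yu. Ivanitskiy, *In-Depth Analysis of Linear Programming*, Kluwer, Dordrecht, 2001.

[16] V.A. Vinokurov, On the notion of regularizability of discontinuous mappings (in Russian), *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki* **11** (1971) 1097-1112.
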